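# The Critical Planning Horizon of a Rolling Gambling Strategy for the Generalized Kelly Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** A gambler plays a superfair even-money game $n$ times without borrowing, and values his terminal wealth $x$ at $\log(b+x)$, $b>0$. His optimal strategy is not myopic, so we ask how far ahead he must plan. Suppose that before each play he solves the problem with at most $m$ stages and makes its first wager. We show that, from a fixed initial wealth, indefinite use of the $m$-stage wager ruins him with probability of exact order $m^{-\beta}e^{-\kappa m}$. The constants $\kappa$ and $\beta$ are explicit and depend only on the win probability. We deduce that his loss of expected utility vanishes as $n\to\infty$ if and only if $m-(\log n-\beta\log\log n)/\kappa\to\infty$. The same constants apply to every smooth, strictly risk-averse utility $U$ with finite marginal utility at zero, nondecreasing relative risk aversion, and $xU'(x)\to1$ at a polynomial rate.

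**Keywords:** stochastic dynamic programming; gambling; rolling horizon; ruin probability

## 1. INTRODUCTION AND REVIEW OF PREVIOUS RESEARCH

The gambler of Kelly [10] repeatedly stakes a fraction $\alpha\in[0,1]$ of his wealth at even odds. The plays are independent, and each is won with probability $p$ and lost with probability $q=1-p$. We assume throughout that $\frac12<p<1$, and write $r=p/q$. In the formulation of Bellman and Kalaba [3], the largest expected terminal utility with $n$ plays left satisfies

$$V_n(x)=\max_{0\le\alpha\le1}\{pV_{n-1}(x+\alpha x)+qV_{n-1}(x-\alpha x)\},\qquad V_0=U. \tag{1}$$

For $U(x)=\log x$ the maximizer $\alpha_n(x)$ is always $p-q$, so planning one play ahead is enough.

Cetinkaya and Parlar [5] objected that this utility makes bankruptcy infinitely bad. They proposed $U(x)=\log(b+x)$ with $b>0$, and observed that the optimal strategy is then nonmyopic. Their closed form for $n\ge2$ needs a correction (see Section 2.1). The solution follows from the martingale method of Cox and Huang [6], and was worked out for this game by Viswanathan [12].

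The failure of myopia raises a question that these papers do not consider: if one play of foresight is too little, how much is enough? Define the *rolling strategy with horizon $m$* as the one that wagers $\alpha_{\min(m,k)}(x)$ when the wealth is $x$ and $k$ plays remain. Its *regret* $R_{n,m}(x)$ is $V_n(x)$ minus its expected terminal utility in $n$ plays. Let $\psi_m(x)$ be the probability that a gambler who uses $\alpha_m(\cdot)$ forever loses everything at some finite time.

We treat every utility with the following properties.

- **(A1)** $U$ is continuously differentiable on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $U'>0>U''$. We put $b=1/U'(0)>0$.
- **(A2)** The relative risk aversion $-xU''(x)/U'(x)$ is nondecreasing, as Arrow [1] proposed.
- **(A3)** $xU'(x)=1+O(x^{-\varepsilon})$ as $x\to\infty$, for some $\varepsilon\in(0,1)$.

The function $\log(b+x)$ has all three. To state the answer, let

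$$H(\theta)=\theta\log(2\theta)+(1-\theta)\log(2-2\theta),\qquad C=H(p),\qquad \tilde C=-\tfrac12\log(4pq).$$

Here $C$ is Kelly's growth rate. For $0<s\le1$ let $\vartheta(s)$ be the root in $(\frac12,1)$ of $p(2\vartheta)^{-s}+q(2-2\vartheta)^{-s}=1$, and set

$$\kappa=\int_0^1H(\vartheta(s))\,ds,\qquad \beta=\frac12\left(1-\frac{C}{\tilde C}\right). \tag{2}$$

For fixed $x>0$ we prove that $\psi_m(x)$ lies between two constant multiples of $m^{-\beta}e^{-\kappa m}$. We also prove that $R_{n,m}(x)$ equals $nC\psi_m(x)$ up to an error exponentially small in $m$, uniformly in $n\ge m$. Hence every fixed horizon has regret linear in $n$, and the change from diverging to vanishing regret occurs within a bounded number of stages of

$$m^*(n)=\frac{\log n-\beta\log\log n}{\kappa}. \tag{3}$$

The cause is a trap at low wealth. The $m$-stage plan of a very poor gambler stakes so much that his log wealth drifts downward. The constant $\kappa$ measures how hard it is to fall that far.

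Several lines of research are related. Turnpike theorems (Dybvig, Rogers, and Back [8]; with rates, Bian and Zheng [4]) describe the first decision of a long plan at a fixed wealth. Our threshold is instead determined by the decisions at wealths exponentially small in $m$. Larsen and Yu [11] study the cost of abandoning a plan early. Hernández-Lerma and Lasserre [9] give error bounds for rolling policies under discounting or ergodicity assumptions, neither of which holds here. Yu et al. [13] find that a logarithmic number of predictions gives bounded regret in linear-quadratic control.

Our ruin estimate uses the local adjustment coefficient of Asmussen and Nielsen [2], who obtained Lundberg-type bounds and logarithmic asymptotics for insurance reserves; see Denisov et al. [7] for recent work on such models. We combine it with the standard device of a test function modelled on the scale function of a diffusion. We know of no earlier determination of the ruin probability or the critical horizon of the rolling gambler, even to leading order.

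Section 2 analyzes the $m$-stage wager, Section 3 the ruin probability, and Section 4 the regret. The letters $c,K$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $p$ and $U$. We write $F\asymp G$ for $cG\le F\le KG$.

## 2. THE *m*-STAGE PROBLEM

It is convenient to describe a wager by $\theta=(1+\alpha)/2$ and a wealth by $y=-\log x$. One play adds to $y$ the random variable $\xi_\theta$, equal to $-\log(2\theta)$ with probability $p$ and to $-\log(2-2\theta)$ with probability $q$. We begin with a lemma on the function

$$N(s,\theta)=E\int_0^{\xi_\theta}e^{su}\,du,$$

which equals $(Ee^{s\xi_\theta}-1)/s$ for $s\ne0$ and $E\xi_\theta$ for $s=0$.

**LEMMA 1:** For $\frac12<\theta<1$, the function $N(\cdot,\theta)$ is strictly increasing and has a unique zero $\gamma(\theta)$. The function $\gamma$ is smooth, $\gamma'<0$, $\gamma(p)=1$, and $\gamma(\theta_c)=0$ for a unique $\theta_c\in(p,1)$. With $w=-\gamma'$,

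$$\int_p^{\theta_c}w=1,\qquad \int_p^{\theta_c}Hw=\kappa,\qquad w(p)\,pq\log r=1+\frac{C}{\tilde C}. \tag{4}$$

**PROOF:** The integral $\int_0^ae^{su}du$ increases with $s$ for either sign of $a$. Also $N(-1,\theta)=(p-q)(1-2\theta)<0$, and $N\to\infty$ as $s\to\infty$. So the zero exists, is unique, and exceeds $-1$. For $s>-1$,

$$\partial_\theta N=2^{-s}\left[q(1-\theta)^{-s-1}-p\theta^{-s-1}\right]$$

is strictly increasing in $\theta$, and $N(s,\frac12)=0$. Hence $\partial_\theta N>0$ at $(\gamma(\theta),\theta)$. The implicit function theorem gives smoothness and $\gamma'<0$.

We have $N(1,p)=0$, while $N(0,\theta)\to\infty$ as $\theta\to1$. This gives $\gamma(p)=1$ and the existence of $\theta_c$. The substitution $s=\gamma(\theta)$ proves the first two identities in (4). At $(1,p)$ we have $\partial_sN=\tilde C$ and $\partial_\theta N=(p-q)/(2pq)$. The third identity follows because $C+\tilde C=\frac12(p-q)\log r$. ■

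The expected change in log wealth is thus positive for $\frac12<\theta<\theta_c$ and negative for $\theta>\theta_c$. For later use we fix

$$A=2/q,\qquad \theta_1\in(\theta_c,1)\ \text{ such that }\ \gamma(\theta_1)\ge-1/A. \tag{5}$$

### 2.1. The Optimal Plan

The relative risk aversion never exceeds 1, since otherwise (A2) would force $xU'(x)\to0$. So $xU'(x)$ is nondecreasing with limit 1. By (A3), after adding a constant to $U$ we have for all $x>0$

$$0\le1-xU'(x)\le Kx^{-\varepsilon},\qquad 0\le U(x)-\log x\le Kx^{-\varepsilon}. \tag{6}$$

For real $t$, let $f(t)$ maximize $U(x)-x/(br^t)$ over $x\ge0$, and put

$$\varphi(t)=\frac{f(t)}{br^t}=f(t)U'(f(t)).$$

For $\log(b+x)$ we have $f(t)=b(r^t-1)^+$. In general $f$ is continuous, vanishes for $t\le0$, and increases strictly to infinity for $t>0$. It is log-concave there, since $(\log f)'$ is $\log r$ divided by the relative risk aversion at $f(t)$. The function $\varphi$ is nondecreasing, and

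$$0\le1-\varphi(t)\le\min(1,Kr^{-\varepsilon t}). \tag{7}$$

This is trivial for $t\le1$. For $t\ge1$ it follows from (6) and $f(t)\ge\varphi(1)br^t$.

Let $S$ be the number of wins in $m$ plays. Let $Q$ be the law of a fair coin, and let $L=(2q)^mr^S$ be the density of the true law with respect to $Q$. Write $\theta_m(y)=(1+\alpha_m(e^{-y}))/2$. The form of the terminal wealth in the next lemma is the known solution [6, 12].

**LEMMA 2:** For $m\ge1$ and $x=e^{-y}>0$, the unique optimal terminal wealth is $f(S-z)$, where $z<m$ solves $E_Qf(S-z)=x$. With $j=z-mp$ and $\varphi=\varphi(S-z)$,

$$y=mC+j\log r-\log b-\log E\varphi,\qquad \theta_m(y)=\frac{E[S\varphi]}{mE\varphi}. \tag{8}$$

The function $\theta_m$ is continuous and nondecreasing, with values in $[p,1]$. It equals 1 exactly when $x\le2^{-m}f(1)$.

**PROOF:** The map $z\mapsto E_Qf(S-z)$ is a continuous decreasing bijection of $(-\infty,m)$ onto $(0,\infty)$. Every attainable terminal wealth $X$ satisfies $E_QX=x$, so $E[X/(br^{S-z})]$ is the same for all of them. The definition of $f$ then gives $EU(X)\le EU(f(S-z))$, with equality only for $X=f(S-z)$.

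To attain this wealth, take its conditional $Q$-expectations given the successive outcomes. Each is nonnegative and is the average of its two successors, and the winning successor is at least the losing one. They therefore define wagers in $[0,1]$.

The wealth after a first win is $2\theta_m(y)x$. By exchangeability, $\theta_m(y)x=E_Q[(S/m)f(S-z)]$. Now $f(S-z)=\lambda L\varphi$ with $\lambda=br^{-z}(2q)^{-m}$, so $x=\lambda E\varphi$. These facts and $C=p\log r+\log(2q)$ give (8).

Since $\varphi$ is nondecreasing in $S$, we have $\theta_m\ge p$. For $z<z'$, log-concavity makes $f(k-z')/f(k-z)$ nondecreasing in $k>z$. So the weighted mean in (8) is nondecreasing in $z$, and hence in $y$. It is continuous, and it equals 1 exactly when $z\ge m-1$. ■

For example, take $U(x)=\log(1+x)$, $x=1$, $p=\frac34$ and $m=2$. The terminal wealths are $0,\frac25,\frac{16}5$, and $\alpha_2(1)=\frac45$. Theorem 2 of [5] gives $\alpha_2(1)=1$. The discrepancy arises in Eq. (21) of [5], where $V_1(x\pm\alpha x)$ is evaluated on the branch of $V_1$ that contains $x$. We do not use that theorem.

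**LEMMA 3:** Let $\rho=p(2p)^{-\varepsilon}+q(2q)^{-\varepsilon}$ and $W_m(x)=V_m(x)-\log x-mC$. Then $\rho<1$, and for $x=e^{-y}>0$,

$$0\le\theta_m(y)-p\le K\rho^mx^{-\varepsilon}\quad(m\ge1),\qquad 0\le W_m(x)\le K\rho^mx^{-\varepsilon}\quad(m\ge0).$$

**PROOF:** We have $\rho<1$ because $0<\varepsilon<\gamma(p)$, and $EL^{-\varepsilon}=\rho^m$. By (8),

$$\theta_m(y)-p=\frac{E[(p-S/m)(1-\varphi)]}{E\varphi}. \tag{9}$$

This is at most $2E(1-\varphi)$ if $E\varphi\ge\frac12$, and the same bound is trivial otherwise. Since $br^{S-z}=\lambda L\ge xL$, (7) gives $E(1-\varphi)\le K\rho^mx^{-\varepsilon}$.

Kelly's strategy ends with wealth $xL$, so $V_m(x)\ge EU(xL)\ge\log x+mC$. For any attainable $X$, concavity and (6) give

$$U(X)\le U(xL)+\frac{X}{xL}-xL\,U'(xL).$$

Take expectations, and use $E[X/(xL)]=1$ and (6). ■

### 2.2. The First Wager of a Long Plan

Lemma 3 says nothing at the very small wealths where ruin is decided. There we need the relation between $y$ and $\theta$ with an error whose integral over $\theta$ stays bounded.

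**LEMMA 4:** There is a constant $B$ such that, for all large $m$,

$$\int_{-\infty}^{mC}(\theta_m(y)-p)\,dy\le K, \tag{10}$$

and whenever $\theta=\theta_m(y)$ and $v=\theta-p$ satisfy $B/\sqrt m\le v\le\theta_1-p$,

$$y=mH(\theta)-\frac{pq\log r}{v}+\log(v\sqrt m)+O\left(1+\frac1{mv^3}\right). \tag{11}$$

**PROOF:** We distinguish two cases. The constant $M\ge1$ is chosen in the first.

*Case 1* [$j>M\sqrt m$ and $z<\theta_1m$]

Let $\pi_i=P(S=i)$, $k=\lfloor z\rfloor+1$, and $\omega=\pi_{k+1}/\pi_k$. Then $c\le\omega<1$, and

$$\ell:=\frac1{1-\omega}=\frac{(k+1)q}{k+q-mp}=\frac{mpq}{j}+O(1),\qquad \frac{cm}{j}\le\ell\le\frac mj .$$

For $0\le i\le m-k$,

$$\frac{\pi_{k+i+1}}{\pi_{k+i}}=\omega\left(1-\frac{i}{m-k}\right)\left(1-\frac{i}{k+1+i}\right).$$

Multiplying these ratios gives $\omega^i(1-Ki^2/m)\le\pi_{k+i}/\pi_k\le\omega^i$. This also holds trivially for $i>m-k$, and $K$ does not depend on $M$.

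Put $u_i=\varphi(k+i-z)\pi_{k+i}/\pi_k$ for $i\ge0$. Since $\sum i^2\omega^i\le2\omega\ell^3$,

$$\ell\ge\sum_{i\ge0}u_i\ge\varphi(1)\,\omega\ell\,(1-2K\ell^2/m).$$

As $\ell^2/m\le M^{-2}$, we can fix $M$ so large that $\sum u_i\asymp\ell$. By (7),

$$0\le\omega^i-u_i\le Kr^{-\varepsilon i}+Ki^2\omega^i/m.$$

Together with $\sum(i-\ell)\omega^i=-\ell$, this yields $\sum(i-\ell)u_i=O(\ell+\ell^4/m)$. The second formula in (8) now gives

$$\Delta:=m\theta-z=k-z+\frac{\sum iu_i}{\sum u_i}=\frac{mpq}{j}+O\left(1+\frac{m^2}{j^3}\right). \tag{12}$$

Stirling's formula gives

$$\pi_k\asymp m^{-1/2}\exp\{-mH(k/m)+mC+(k-mp)\log r\}. \tag{13}$$

Since $E\varphi=\pi_k\sum u_i\asymp\pi_km/j$, the first formula in (8) becomes

$$y=mH(z/m)+\log(j/\sqrt m)+O(1). \tag{14}$$

It remains to eliminate $z$. We have $mv=j+\Delta$ and $0<\Delta\le Km/j\le Kj$. Hence $j\asymp mv$ and $m/j-1/v=O(m^2/j^3)$, so (12) reads

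$$\Delta=\frac{pq}{v}+O\left(1+\frac1{mv^3}\right).$$

Between $z/m$ and $\theta$ we have $H'=\log r+O(v)$. Since $\Delta v=O(1)$, it follows that $mH(z/m)=mH(\theta)-\Delta\log r+O(1)$. Substitution in (14) proves (11) in this case.

*Case 2* [$j\le M\sqrt m$]

By the central limit theorem, $E\varphi\ge\varphi(1)P(S\ge mp+M\sqrt m+1)\ge c$ for large $m$. Thus

$$y=mC+j\log r+O(1). \tag{15}$$

For large $m$, (7) implies $1-\varphi(t)\le Ke^{-t/\sqrt m}$ for all real $t$. Hoeffding's bound $Ee^{a(S-mp)}\le e^{ma^2/8}$ then gives $E(1-\varphi)^2\le Ke^{2j/\sqrt m}$. Applying the Cauchy–Schwarz inequality in (9), we obtain

$$\theta_m(y)-p\le Km^{-1/2}e^{j/\sqrt m}. \tag{16}$$

We now combine the cases. If $y\le mC$, then (8) gives $j\log r\le\log b$, so Case 2 applies for large $m$. Then (15) and (16) prove (10). Next choose $B>Ke^M$, with $K$ as in (16). Under the hypothesis of (11), Case 2 is impossible. Moreover $z<m\theta\le m\theta_1$, because $\varphi$ vanishes when $S\le z$. So Case 1 applies. ■

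## 3. RUIN PROBABILITY OF THE ROLLING STRATEGY

Let $X_t$ be the wealth after $t$ plays of a gambler who always uses $\alpha_m(\cdot)$, with $X_0=x>0$. Let $Y_t=-\log X_t$, so that ruin is absorption at $+\infty$. For $p<\theta\le1$ define

$$y_m(\theta)=\min\{y:\theta_m(y)\ge\theta\},\qquad y_c=y_m(\theta_c).$$

These numbers are finite by Lemmas 2 and 3, and $\theta_m(y_m(\theta))=\theta$. The trap is the region $y>y_c$. We first show that a solvent gambler does not stay poor for long.

**LEMMA 5:** There is a constant $K_0$ such that $h(x)=\min(1,K_0\rho^mx^{-\varepsilon})$ satisfies, for all $m\ge1$ and $x>0$,

$$\psi_m(x)\le h(x),\qquad \sum_{t\ge0}E[h(X_t);X_t>0]\le Km^2h(x).$$

**PROOF:** Put $h(0)=1$ and $\rho_1=(1+\rho)/2$. By Lemma 3 we can choose $K_0$ so that, wherever $h<1$, the wager satisfies $\theta<\theta_c$ and $Ee^{\varepsilon\xi_\theta}\le\rho_1$. Then $h(X_t)$ is a supermartingale, and its conditional mean contracts by the factor $\rho_1$ when $h(X_t)<1$. Consequently

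$$P(h(X_t)=1\text{ for some }t)\le h(x),\qquad \sum_tE[h(X_t);h(X_t)<1]\le\frac{h(x)}{1-\rho_1}. \tag{17}$$

The first bound gives $\psi_m\le h$. It now suffices to show that, from any point of $\mathcal B=\{x>0:h(x)=1\}$, the expected number of visits to $\mathcal B$ is at most $Km^2$.

Let $I=\{y:h(e^{-y})\ge\frac12,\ \theta_m(y)<1\}$. This interval contains $y_c$. Its length is at most $Km$, since $y_m(1)=m\log2-\log f(1)$. Start in $I$, let $T$ be the exit time, and put

$$Z_t=\min(Y_t,\,y_m(1)+A)-y_c.$$

Before time $T$ the increment $\zeta$ of $Z$ equals $\xi_\theta$, except that its positive value may be cut to a number at least $A$.

If $Z_t<0$, the conditional mean of $\zeta$ is at most $E\xi_\theta\le0$. If $Z_t\ge0$, it is either $E\xi_\theta\ge0$ or, when there is a cut, at least $qA-\log2>0$. In both cases $Z_t^2$ increases in conditional mean by at least the conditional mean of $\zeta^2$, which is at least $p\log^2(2p)$. Since $|Z_{t\wedge T}|\le Km$, optional stopping gives $ET\le Km^2$.

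At time $T$ there are two possibilities. Either the gambler stakes everything and is ruined with probability $q$, or $h(X_T)<\frac12$ and by (17) he never returns to $\mathcal B$ with probability at least $\frac12>q$. A start in $\mathcal B$ with $y\notin I$ falls under the first possibility, with $T=0$. By the strong Markov property, the expected number of visits is at most $(Km^2+1)/q$. ■

Next define

$$g(y)=\gamma(\min(\theta_m(y),\theta_1)),\qquad \Phi(y)=\int_{y_c}^yg(u)\,du,\qquad \sigma(y)=\int_{-\infty}^ye^{\Phi(u)}\,du.$$

The function $g$ is nonincreasing, $g(y_c)=0$, and $g\ge-1/A$.

**LEMMA 6:** For all large $m$ we have $\sigma(y_c)\asymp\sigma(\infty)\asymp\sqrt m$, and

$$\sigma(y)\asymp e^y\,m^{1/2-\beta}e^{-\kappa m}\qquad\text{for } y\le mC+A.$$

**PROOF:** For $\theta=\theta_m(y)$ in $[(p+\theta_c)/2,\theta_1]$, (11) gives

$$y-y_c=m[H(\theta)-H(\theta_c)]+O(1).$$

It follows that $g(y_c-\sqrt m)\asymp m^{-1/2}$ and $-g(y_c+\sqrt m)\asymp m^{-1/2}$. By monotonicity of $g$, the function $\Phi$ is bounded on $|y-y_c|\le\sqrt m$, and it falls at rate at least $c/\sqrt m$ as $y$ moves away from this interval. This proves the first assertion.

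Let $y\le mC+A$. Then $y<y_c$ for large $m$, by (11). For $u\le y_c$ we have $g(u)=\int_{\theta_m(u)}^{\theta_c}w$, so Fubini's theorem and (4) give

$$-\Phi(y)=\int_p^{\theta_c}(y_m(\theta)-y)^+w(\theta)\,d\theta=J-y+\int_p^{\theta_c}(y-y_m(\theta))^+w(\theta)\,d\theta, \tag{18}$$

where $J=\int_p^{\theta_c}y_m(\theta)w(\theta)\,d\theta$. By Fubini's theorem and (10),

$$\int_p^{\theta_c}(mC-y_m(\theta))^+\,d\theta\le K. \tag{19}$$

Hence the last integral in (18) is $O(1)$.

To evaluate $J$, first consider $p<\theta\le p+B/\sqrt m$. There $mH(\theta)=mC+O(\sqrt m)$. Also $y_m(\theta)\le mC+K\sqrt m$, by monotonicity and (11) at the right endpoint. With (19), this shows that the integral of $|y_m-mH|\,w$ over this range is $O(1)$.

On the remaining range, $B/\sqrt m\le v\le\theta_c-p$, we use (11). Since $w$ is smooth on $[p,\theta_c]$ and has integral 1,

$$\int\frac{w(p+v)}{v}\,dv=\frac{w(p)}2\log m+O(1),$$

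$$\int w(p+v)\log(v\sqrt m)\,dv=\frac12\log m+O(1),\qquad \int\frac{dv}{mv^3}=O(1).$$

Therefore (4) yields

$$J=\kappa m+\tfrac12\left[1-w(p)pq\log r\right]\log m+O(1)=\kappa m-\left(\tfrac12-\beta\right)\log m+O(1).$$

By (18), $\Phi(y)=y-J+O(1)$ uniformly for $y\le mC+A$. Integrating $e^\Phi$ gives the second assertion. ■

**THEOREM 1:** Let $\frac12<p<1$, and let $U$ satisfy (A1)–(A3).

(a) For all $m\ge1$ and $x>0$ we have $\psi_m(x)>0$. Almost surely, either the gambler is ruined or $t^{-1}\log X_t\to C$.

(b) For all sufficiently large $m$, uniformly in $x\ge e^{-Cm}$,

$$\psi_m(x)\asymp x^{-1}m^{-\beta}e^{-\kappa m},$$

where $\kappa$ and $\beta$ are given by (2).

**PROOF:** (a) Each loss multiplies the wealth by at most $2q<1$. A long enough run of losses therefore reaches the region where everything is staked, and ends in ruin.

By Lemma 5, $\sum_th(X_t)$ is almost surely finite on the event of survival. On that event $X_t\to\infty$, so $\theta_m(Y_t)\to p$ by Lemma 3. The strong law of large numbers gives the growth rate.

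(b) By Lemma 6 it is enough to prove that, with $y=-\log x$,

$$\frac{\sigma(y-A)}{\sigma(\infty)}\le\psi_m(x)\le\frac{\sigma(y+A)}{\sigma(y_c)}. \tag{20}$$

For an arbitrary state $y$, write $\theta=\theta_m(y)$ and $\xi=\xi_\theta$.

*Upper bound.* Suppose $y<y_c$. Since $\xi\ge-\log2>-A$, all points between $y+A$ and $y+A+\xi$ lie above $y$, and so $\Phi'\le g(y)=\gamma(\theta)$ there. For either sign of $\xi$ this implies

$$\sigma(y+A+\xi)-\sigma(y+A)\le e^{\Phi(y+A)}\int_0^\xi e^{\gamma(\theta)u}\,du.$$

The right side has mean zero. The function $F(y)=\min\{1,\sigma(y+A)/\sigma(y_c)\}$ equals 1 on $[y_c,\infty]$. Hence $F(Y_t)$ is a nonnegative supermartingale that equals 1 at ruin, and the upper bound follows.

*Lower bound.* Let $\zeta=\min(\xi,A)$. All points between $y-A$ and $y-A+\zeta$ are at most $y$, and so $\Phi'\ge g(y)$ there. Thus

$$\sigma(y-A+\xi)-\sigma(y-A)\ge e^{\Phi(y-A)}\int_0^\zeta e^{g(y)u}\,du.$$

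If the positive value of $\xi$ is at most $A$, the integral has mean $N(g(y),\theta)\ge0$, because $g(y)\ge\gamma(\theta)$. Otherwise, since $g\ge-1/A$, its mean is at least

$$q\int_0^Ae^{-u/A}\,du-\int_0^{\log2}e^u\,du=2(1-e^{-1})-1>0.$$

So $\sigma(Y_t-A)$ is a bounded submartingale. By part (a) its limit is $\sigma(\infty)$ on ruin and 0 on survival. This proves (20). ■

## 4. CRITICAL HORIZON FOR THE *n*-STAGE PROBLEM

A rolling gambler also loses utility by overbetting on paths where he survives. The next theorem shows that these losses do not accumulate with $n$.

**THEOREM 2:** Let $\frac12<p<1$, let $U$ satisfy (A1)–(A3), and let $\rho<1$ be as in Lemma 3. For all $n\ge m\ge1$ and $x>0$,

$$|R_{n,m}(x)-nC\psi_m(x)|\le Km^2\rho^mx^{-\varepsilon}. \tag{21}$$

In particular, $R_{n,m}(x)/n\to C\psi_m(x)>0$ for every fixed $m$. For fixed $x>0$ and any sequence of horizons $1\le m=m(n)\le n$, each condition in the first row below is equivalent to the one beneath it as $n\to\infty$, where $m^*(n)$ is given by (3).

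| $m-m^*(n)$ | tends to $-\infty$ | stays bounded | tends to $+\infty$ |
|---|---|---|---|
| $R_{n,m}(x)$ | tends to $\infty$ | eventually stays between two positive constants | tends to $0$ |

**PROOF:** The rolling strategy follows $X_t$ for $n-m$ plays and is optimal afterward. Its expected utility is therefore $EV_m(X_{n-m})$. Put $d=C-(V_m-V_{m-1})$. Since $\alpha_m$ attains the maximum in (1),

$$EV_m(X_{t-1})=EV_{m-1}(X_t)=EV_m(X_t)-C+Ed(X_t).$$

Summing over $t$, we obtain

$$R_{n,m}(x)=W_n(x)-W_m(x)+\sum_{t=1}^{n-m}Ed(X_t). \tag{22}$$

By (6), $V_0(x)\le V_1(x)\le U(2x)\le V_0(x)+\log2$. Induction in (1) gives $0\le V_m-V_{m-1}\le\log2$, so $|d|\le\log2$. At positive wealth $d=W_{m-1}-W_m$, and Lemma 3 then shows that $|d|\le Kh$. At zero wealth $d(0)=C$.

The Markov property gives $\psi_m(x)=P(X_t=0)+E[\psi_m(X_t);X_t>0]$. Hence

$$Ed(X_t)-C\psi_m(x)=E[d(X_t)-C\psi_m(X_t);X_t>0].$$

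By Lemma 5, the absolute values of these terms sum to at most $Km^2h(x)$. Also $mC\psi_m(x)\le mCh(x)$, and Lemma 3 bounds $W_n-W_m$. Inserting these bounds in (22) proves (21).

Now fix $x$, and allow constants to depend on it. Theorem 1 gives $\psi_m(x)\asymp m^{-\beta}e^{-\kappa m}$ for all $m\ge1$, since part (a) covers the finitely many small $m$. The error in (21) is bounded, and it tends to zero when $m\to\infty$.

With $a=p-q$, the expansions

$$C=\sum_{i\ge1}\frac{a^{2i}}{2i(2i-1)},\qquad \tilde C=\sum_{i\ge1}\frac{a^{2i}}{2i}$$

show that $0<\beta<\frac12$. So $nm^{-\beta}e^{-\kappa m}$ decreases in $m$. At $m=m^*(n)+u$ it tends to $\kappa^\beta e^{-\kappa u}$ for each fixed $u$. Each condition in the first row therefore implies the one beneath it. The converses follow because every sequence has a subsequence satisfying one of the three conditions in the first row. ■

## 5. CONCLUDING COMMENTS

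For a gambler who regards bankruptcy as a finite misfortune and satisfies (A1)–(A3), we have located the horizon needed for rolling planning to within a bounded number of stages. The utility function, including the value of $b$, affects only this bounded term. For $b=0$, in contrast, a horizon of one play is optimal.

The threshold concerns planning with one's own utility, and is not a lower bound for all simple strategies. The proof of Lemma 3 shows that Kelly's constant fraction has regret at most $K\rho^nx^{-\varepsilon}$. In a long enough game, a gambler who ignores $b$ thus does better than one who respects it and plans any fixed number of plays ahead.

Revising the plan is also much safer than carrying it out. For fixed $x$, (15) gives $z=m\theta_*+O(1)$, where $\theta_*=p-C/\log r\in(\frac12,p)$. By Stirling's formula as in (13), a single unrevised plan ends in ruin with probability $P(S\le z)$ of order $m^{-1/2}e^{-\chi m}$, where $\chi=H(\theta_*)<C<\kappa$. To compare the exponents for a small edge $a=p-q$, note that

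$$N\left(s,\tfrac{1+\alpha}2\right)=-a\alpha+\tfrac12(1+s)\alpha^2+O(\alpha^3)$$

uniformly in $a$ and in $0\le s\le1$. As $a\to0$ this gives $2\vartheta(s)-1\sim2a/(1+s)$ and hence $\kappa\sim a^2$, while $\chi\sim a^2/8$. In a nearly fair game, the ruin exponent for a lifetime of replanning is thus about eight times that of one completed plan.

We have not determined whether $m^\beta e^{\kappa m}\psi_m(x)$ converges. Games with several simultaneous opportunities also remain open, since our proof relies on the wager being a single monotone function of wealth.
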